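# Semialgebraic Smooth Selections for Nonconvex State-Dependent Control Regions

Claude

*Autonomous unpublished manuscript*

Local selections of a control region $U(x)$, $x\in\mathbb R^n$, with semialgebraic graph are studied without convexity or rank conditions. For $n\le2$, every local $C^p$ selection can be replaced by a semialgebraic $C^p$ selection of bounded complexity with the same $p$-jet at the given state. For $n\ge3$, a replacement with the same value exists at all states outside a set of codimension at least three. For regions given by polynomial equations and nonstrict inequalities, a selection of sufficiently high finite smoothness can be replaced by an analytic one at every state. For rational data, the selection hypothesis of the discrete maximum principle is therefore decidable when $n\le2$.

## 1. INTRODUCTION

The discrete maximum principle of Doležal [1] requires that a locally smooth selection of the control region pass through every admissible pair of state and control. This hypothesis descends from the programs of Hestenes [2] and the local sections of Boltjanskij [3]. It is implicit, and [1] asks when it is satisfied. Two cases are settled there: constant regions, and systems of equations and inequalities whose active control gradients are linearly independent. In the second case the implicit function theorem produces the selection from the data.

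We ask whether a selection can still be produced from the data when the rank condition fails. For polynomial constraints the question has a precise form. *If a system of polynomial equations and inequalities in $(x,u)$ has a local solution $u(x)$ of class $C^p$, does it have a semialgebraic one of the same class?*

For linear systems and for the Whitney extension problem, this question has a substantial literature. Fefferman and Luli [4] answered it affirmatively in two variables. Bierstone, Campesato and Milman [5] treated any number of variables with a loss of derivatives. The $C^1$ and $C^{1,\omega}$ extension problems were settled in [6] and [7]. Equations on curves are studied in [8], and linear inequalities in one variable in [9]. For convex values, the existence of smooth selections, not necessarily semialgebraic, is characterized in [10; 11].

All these works concern affine or convex sets, in which local solutions can be joined by a partition of unity. This is not possible for the regions of [1]. We prove the following for $p\ge1$.

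- In one variable, a $C^p$ selection of any semialgebraic region on a compact interval can be replaced by a semialgebraic one with the same end jets. Its complexity, and the factor lost in the $p$-th derivative, depend only on $p$ and the complexity of the region (Theorem 1).
- In two variables, the question has an affirmative answer for every semialgebraic region, with no loss of derivatives (Theorem 2).
- In $n\ge 3$ variables, it has an affirmative answer outside a semialgebraic set of states of dimension at most $n-3$ (Theorem 3).
- At every state and in every dimension, it has an affirmative answer with a finite loss of derivatives, provided the constraints are polynomial equations and nonstrict inequalities. The selection is then analytic (Theorem 4).

Theorems 2 and 4 are nonlinear local counterparts of [4] and [5]. The linear theorems are global, and [4] also allows constraints on jets, so they are not contained in ours. We do not decide whether the exceptional set in Theorem 3 is needed for the question above.

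The main step is Theorem 1. Tubes around the Taylor polynomials of the given selection have a bounded number of bifurcation points. An induction on the number of these points that can cluster together shows that a bounded number of tubes suffices. Selections in neighbouring tubes are then joined along paths inside the control region.

## 2. PRELIMINARY RESULTS

Fix an integer $p\ge1$. We write $B(s,\rho)$ and $\bar B(s,\rho)$ for open and closed balls, and $I(y,\rho)=[y-\rho,y+\rho]$.

**Definition 1.** A semialgebraic set has *complexity* at most $\kappa$ if it is described by sign conditions on at most $\kappa$ real polynomials of degree at most $\kappa$ in at most $\kappa$ variables. The complexity of a map, single-valued or not, is that of its graph. A quantity is *controlled* if it is bounded in terms of $p$ and the complexity of the data alone.

Thus controlled bounds do not depend on the coefficients of the polynomials. We use the following standard facts; see [12; 13] for (F1)–(F3) and [14; 15] for (F4).

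**(F1)** A set defined from semialgebraic data by a fixed first-order formula is semialgebraic of controlled complexity.

**(F2)** Suppose that for each value of a parameter there is a point or map of controlled complexity with a given first-order property. Then it can be chosen semialgebraically in the parameter, with controlled complexity. Being of class $C^p$, satisfying bounds on derivatives, and being a selection are first-order properties.

**(F3)** The base of a semialgebraic family has a partition of controlled complexity over whose parts the family is semialgebraically a product (Hardt's theorem). The number and complexity of the connected components of a semialgebraic set are controlled. Two points of a component are joined in it by a compact semialgebraic arc of controlled complexity.

**(F4)** A compact semialgebraic curve in the unit ball is the union of a controlled number of images of semialgebraic $C^p$ maps on $[0,1]$. Their complexity and their derivatives up to order $p$ are controlled (the Yomdin–Gromov lemma).

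These bounds are computable. For (F1)–(F3) see [13]. For (F4) one can search for a valid bound, since the assertion with fixed bounds is a first-order sentence. We also use smooth cell decompositions, Whitney stratifications and Sard's theorem for semialgebraic sets [12].

The first proposition is the familiar monotonicity estimate behind (F4).

**Proposition 1.** Let $f$ be semialgebraic on an open set $O\subset\mathbb R^k$. There is a dense open $O'\subset O$ of controlled complexity on which $f$ is smooth and
$$|\partial^a f(s)|\le C\rho^{-|a|}\sup_{B(s,\rho)}|f|,\qquad |a|\le p,$$
whenever $B(s,\rho)\subset O'$. The constant $C$ is controlled.

*Proof.* We may assume that $f$ is scalar. Remove a nowhere dense set so that $f$ is smooth and its derivatives up to order $p+1$ have locally constant signs.

Let $g$ be a derivative of $f$ of order less than $p$. Then $\partial_i g$ is monotone on the diameter of $B(s,\rho)$ parallel to the $i$-th axis. On one half of this diameter it therefore keeps its sign and has absolute value at least $|\partial_i g(s)|$. Integration gives $|\partial_i g(s)|\le2\rho^{-1}\sup|g|$. Iterate this estimate with radius $\rho/p$. □

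The next proposition gives smoothness in a parameter without any continuity assumption in that parameter.

**Proposition 2.** Let $\Phi(s,y)$ be semialgebraic on $O\times(-3,3)^d$, with $O\subset\mathbb R^k$ open, and let each $\Phi(s,\cdot)$ be of class $C^p$. Put
$$M(s)=\max\{|\partial_y^b\Phi(s,y)|:\ |b|\le p,\ y\in[-1,1]^d\}.$$
There is a dense open $O'\subset O$ of controlled complexity such that $\Phi$ is of class $C^p$ on $O'\times(-2,2)^d$. Moreover, with a controlled $C$,
$$|\partial_s^a\partial_y^b\Phi(s,y)|\le C\rho^{-|a|}\sup_{B(s,\rho)}M \tag{2.1}$$
whenever $|a|+|b|\le p$, $y\in[-1,1]^d$ and $B(s,\rho)\subset O'$.

*Proof.* Assume that $\Phi$ is scalar. We first show, by induction on $j$, that $C^j$ smoothness in $y$ implies joint $C^j$ smoothness after shrinking the cube slightly and passing to a dense open set of parameters.

For $j=0$, apply (F3) to the graph over a smaller closed cube $Y$. Over an open cell $A$ of parameters, the graph is a product with compact fibre. Its projection to $A$ is therefore proper. The continuous bijection from the graph to $A\times Y$ is then proper too, hence a homeomorphism. So $\Phi$ is continuous.

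For $j=1$, we may now assume that $\Phi$ and $\partial_y\Phi$ are continuous. Take a Whitney stratification of the graph. Discard the closure of the set of critical values of the projections of the strata to $\mathbb R^k$. Let $D$ be the dense open set of $(s,y)$ near which $\Phi$ is smooth and the graph is a single stratum.

Consider a sequence in $D$ converging to any remaining point $(s_0,y_0)$, and a limit $L$ of the corresponding tangent planes. By Whitney's condition (a), $L$ contains the tangent space of the stratum over $(s_0,y_0)$, and this space projects onto $\mathbb R^k$. The plane $L$ also contains all vectors $(0,\eta,\partial_y\Phi(s_0,y_0)\eta)$. The sum of these two spaces projects onto $\mathbb R^{k+d}$. Since $\dim L=k+d$, the plane $L$ equals this sum and is the graph of a linear map.

Thus $\nabla\Phi|_D$ has a finite limit at every point and extends continuously. Almost every segment meets the complement of $D$ in a finite set, so the increment of $\Phi$ along it is the integral of this extension. By continuity this holds for all segments, and $\Phi$ is $C^1$.

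For $j\ge2$, apply the case $j=1$ to all $\partial_y^b\Phi$ with $|b|<j$. Schwarz's theorem gives $\partial_y^b\partial_s\Phi=\partial_s\partial_y^b\Phi$. All first derivatives of $\Phi$ are therefore $C^{j-1}$ in $y$, and the induction hypothesis applies to them.

The largest open $O'$ for which $\Phi$ is $C^p$ on $O'\times(-2,2)^d$ is thus dense. By (F1) it has controlled complexity.

We prove (2.1) by induction on $|a|$, the case $a=0$ being trivial. Let $f=\partial_s^a\partial_y^b\Phi$ with $|a|+|b|<p$. Choose semialgebraically a point $z(s)\in[-1,1]^d$ maximizing $|\partial_{s_i}f(s,\cdot)|$, and put $g(s)=f(s,z(s))$. Shrink $O'$ so that Proposition 1 holds for $g$ and $z$. Then
$$(\partial_{s_i}f)(s,z(s))=\partial_{s_i}g(s)-\partial_yf(s,z(s))\,\partial_{s_i}z(s).$$
Over $B(s,\rho/2)$, the induction hypothesis bounds $g$ and $\partial_yf$ by $C\rho^{-|a|}\sup_{B(s,\rho)}M$. Since $z$ is bounded, Proposition 1 gives the required estimate. □

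**Proposition 3.** Let $v_0,v_1$ lie in one connected component of a semialgebraic set $V\subset\bar B(0,1)$. There is a semialgebraic $C^p$ path $\gamma:\mathbb R\to V$ that equals $v_0$ on $(-\infty,0]$ and $v_1$ on $[1,\infty)$. Its complexity and its derivatives up to order $p$ are controlled.

*Proof.* Join the points by an arc as in (F3), and cover it as in (F4). Since the arc is connected, some of the images form a chain from $v_0$ to $v_1$ in which consecutive members intersect. Traverse them between successive intersection points. On each, use a piecewise polynomial $C^p$ change of parameter that is constant near its ends. □

## 3. SMOOTH SELECTION PROBLEM

Consider the discrete system
$$x_{k+1}=f_k(x_k,u_k),\qquad u_k\in U_k(x_k),$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. Each stage can be treated separately, so we write $U$ for $U_k$.

**Assumption 1.** The graph $\{(x,u):u\in U(x)\}$ is semialgebraic.

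This is the only assumption on $U$ in Sections 4 and 5. In Section 6 we consider the explicit case
$$U(x)=\{u:\ Q(x,u)=0,\ q(x,u)\le0\}, \tag{3.1}$$
where $Q$ and $q$ are vectors of polynomials.

**Definition 2.** A *local $C^p$ selection through $(\bar x,\bar u)$* is a $C^p$ map $\omega$ on a neighbourhood of $\bar x$ such that $\omega(\bar x)=\bar u$ and $\omega(x)\in U(x)$ throughout that neighbourhood.

Assumption 4 of [1] asks for a local $C^1$ selection through every point of the graph. The adjoint equation of [1, Theorem 3] then reads
$$\lambda_k=\partial_xH_{k+1}+(\partial_uH_{k+1})W_k-\beta_k,\qquad W_k=D\omega_k(\hat x_k). \tag{3.2}$$
Here $H_{k+1}$ is the Hamiltonian, $\beta_k$ is the multiplier of the state constraint, and $\omega_k$ is a selection through the optimal pair. Different selections may give different conditions, so it is useful to preserve the derivative of a selection as well as its value.

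## 4. SELECTIONS IN ONE VARIABLE

In this section $n=1$. Until Theorem 1, we fix a $C^p$ selection $F$ of $U$ on $\mathbb R$ with $|F^{(p)}|\le1$. It need not be semialgebraic, and controlled bounds will not depend on it.

**Definition 3.** An *$A$-substitute at scale $\rho$* on a compact interval is a semialgebraic $C^p$ selection $G$ on that interval such that

1. the complexity of $G$ is at most $A$, and $|G^{(p)}|\le A$;
2. for each $x$, the point $G(x)$ lies in the component of $F(x)$ in $U(x)\cap\bar B(F(x),A\rho^p)$.

We say simply *substitute* when $A$ is controlled. A substitute remains one if its scale is increased, or decreased by a controlled factor.

**Switching between substitutes.** The following proposition takes the place of a partition of unity.

**Proposition 4.** Let $G_0,G_1$ be $A$-substitutes at scale $\rho$ on $[x_0,x_0+\rho]$. There is an $A'$-substitute at scale $\rho$ on this interval that equals $G_0$ near the left end and $G_1$ near the right end. The number $A'$ depends only on $A$, $p$ and the complexity of $U$.

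*Proof.* In this proof, bounds may depend on $A$. Let $P$ be the Taylor polynomial of $F$ at $x_0$ of degree $p-1$, so that $|F-P|\le\rho^p$ on the interval. Introduce the coordinates
$$x=x_0+\rho s,\qquad u=P(x)+(A+1)\rho^pv.$$
In these coordinates $F(x)$, $G_0(x)$ and $G_1(x)$ lie in one component of
$$V(s)=\{v:\ |v|\le1,\ u\in U(x)\}.$$
By Proposition 3 and (F2), there is a semialgebraic family of paths $\gamma(s,\cdot)$ in $V(s)$ from $G_0(x)$ to $G_1(x)$, with controlled $C^p$ norms.

Apply Proposition 2 to $\gamma$. It excludes a controlled number of points of $(0,1)$. Hence some interval of length $3\lambda$, with $1/\lambda$ controlled, contains none of them. Over its middle third, all derivatives of $\gamma$ up to order $p$ are controlled for path parameters in $[0,1]$.

Let $\theta$ be a piecewise polynomial $C^p$ function with controlled derivatives that rises from $0$ to $1$ on this middle third. Put $v=\gamma(s,\theta(s))$. The corresponding function $G$ equals $G_0$ to the left of the middle third and $G_1$ to its right. It is a $C^p$ selection with controlled $p$-th derivative. Its values stay in the same component of $V(s)$, which gives condition 2 of Definition 3. □

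**Selections attached to a point.** Each Taylor polynomial of $F$ yields a semialgebraic selection with a bounded number of singularities.

**Proposition 5.** There are controlled $N$ and $A$ with the following property. For each $z\in\mathbb R$ there are a set $T(z)\ni z$ of at most $N$ points and a semialgebraic selection $G_z$ on $\mathbb R$ of complexity at most $A$ such that

(a) $G_z(x)$ lies in the component of $F(x)$ in $U(x)\cap\bar B(F(x),A|x-z|^p)$;

(b) $G_z$ is of class $C^p$ outside $T(z)\setminus\{z\}$;

(c) $|G_z^{(p)}(x)|\le A$ whenever $\operatorname{dist}(x,T(z))\ge|x-z|/2$.

*Proof.* Let $P$ be the Taylor polynomial of $F$ at $z$ of degree $p$. The tube
$$V(x)=\{u\in U(x):\ |u-P(x)|\le2|x-z|^p\}$$
contains $F(x)$. Let $C(x)$ be the component of $V(x)$ containing $F(x)$.

By (F3), the line splits into a controlled number of points and intervals over which $V$ is a product. The graph of $F$ over each part is connected, so it stays in one component of that product. Consequently $C$ is a semialgebraic family of controlled complexity.

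By (F2), choose $G_z(x)\in C(x)$ with
$$|G_z(x)-P(x)|\le\operatorname{dist}(P(x),C(x))+|x-z|^{p+1}.$$
Then (a) holds. Since $F(x)\in C(x)$, we also have $G_z-P=o(|x-z|^p)$ at $z$.

Let $T(z)$ consist of $z$ and the points excluded by Proposition 1 for $G_z-P$. That proposition, with $\rho=|x-z|/2$, gives (c) for $x\ne z$. It also gives
$$(G_z-P)^{(j)}(x)=o(|x-z|^{p-j}),\qquad 0\le j\le p,$$
as $x\to z$. Hence $G_z$ is $C^p$ near $z$ and $G_z^{(p)}(z)=F^{(p)}(z)$. □

**A bounded number of pieces.** Points of $T(z)$ may be arbitrarily close to $z$. Compactness alone therefore gives no bound on the number of functions $G_z$ needed to cover an interval. The next proof uses the observation that, if all nearby points of $T(z)$ cluster at $z$, then $G_z$ is regular at every larger scale.

**Proposition 6.** Every interval $I(y,\rho)$ carries a substitute at scale $\rho$.

*Proof.* Say that $I(y,\rho)$ has property $(H_k)$ if
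$$\#\big(T(z)\cap I(z,10\rho)\big)\le k\qquad\text{for all }z\in I(y,2\rho).$$
Property $(H_N)$ always holds, and $(H_0)$ never does. We show by induction on $k$ that $(H_k)$ implies the existence of an $A_k$-substitute, with $A_k$ depending only on $k$, $p$ and the complexity of $U$.

Assume $(H_k)$ with $k\ge1$. Let $\delta(z)$ be the distance from $z$ to the $k$-th nearest point of $T(z)$, counting $z$ itself. Put $\delta(z)=\infty$ if there are fewer than $k$ points. Let
$$\delta_0=\inf\{\delta(z):z\in I(y,2\rho)\}.$$

Suppose that $0<\lambda\le\min(\delta_0,\rho)/20$. Then $I(y',\lambda)$ has property $(H_{k-1})$ for every $y'\in I(y,3\rho/2)$, and so carries a substitute. Take centres $y'$ at spacing $\lambda$ and apply Proposition 4 between consecutive centres. This proves:

$(*)$ *For such $\lambda$ and any positive integer $L\le1600$, every subinterval of $I(y,3\rho/2)$ of length $L\lambda$ carries a substitute at scale $\lambda$.*

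If $\delta_0\ge\rho/40$, we finish by applying $(*)$ with $\lambda=\rho/800$.

Otherwise, we claim that there are $z\in I(y,2\rho)$ and $0<\delta<\rho/20$ such that

(i) $\delta(z)\le\delta$;

(ii) if $I(z,4\delta)$ meets $I(y,\rho)$, then it carries a substitute at scale $\delta$.

If $\delta_0>0$, put $\delta=2\delta_0$ and choose $z$ satisfying (i). When $I(z,4\delta)$ meets $I(y,\rho)$, it lies in $I(y,3\rho/2)$. Then $(*)$ with $\lambda=\delta/40$ gives (ii).

If $\delta_0=0$, take a convergent sequence $z_j\to t$ in $I(y,2\rho)$ with $\delta(z_j)\to0$. Choose $0<\delta<\rho/20$ so that $T(t)\cap I(t,10\delta)=\{t\}$. Then choose $z=z_j$ satisfying (i) and $|z-t|\le\delta$. For $x\in I(z,4\delta)$ we have
$$\operatorname{dist}(x,T(t))=|x-t|\le5\delta.$$
By Proposition 5, $G_t$ is the substitute required in (ii). This proves the claim.

By (i), the set $T(z)$ has $k$ points in $I(z,\delta)$. By $(H_k)$, it has no further points in $I(z,10\rho)$. Therefore
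$$\operatorname{dist}(x,T(z))\ge|x-z|/2\qquad\text{for }2\delta\le|x-z|\le3\rho.$$
On this whole range, $G_z$ is $C^p$ with controlled $p$-th derivative.

Note that $I(y,\rho)\subset I(z,3\rho)$. If $I(z,4\delta)$ misses $I(y,\rho)$, then $G_z$ itself is the required substitute. In the other case, $G_z$ is a substitute at scale $\delta$ on each of the intervals
$$[z-4\delta,z-3\delta],\qquad[z+3\delta,z+4\delta].$$
On these two intervals, use Proposition 4 to switch from $G_z$ to the substitute in (ii) and back. The result is a substitute at scale $\rho$ on $I(z,3\rho)$. □

**Theorem 1.** Let $n=1$, let $U$ satisfy Assumption 1, and let $F$ be a $C^p$ selection on $[a,b]$. There is a semialgebraic $C^p$ selection $G$ on $[a,b]$ such that
$$G^{(j)}(a)=F^{(j)}(a),\quad G^{(j)}(b)=F^{(j)}(b)\quad(0\le j\le p),$$
$$\max|G^{(p)}|\le C\max|F^{(p)}|.$$
The constant $C$ and the complexity of $G$ are controlled.

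*Proof.* If $F^{(p)}=0$, take $G=F$. Otherwise rescale $u$ so that $\max|F^{(p)}|=1$. Extend $F$ to $\mathbb R$ by its Taylor polynomials of degree $p$ at $a$ and $b$. Outside $[a,b]$, redefine $U(x)=\{F(x)\}$. The new region has controlled complexity. Apply Proposition 6 to an interval containing $[a,b]$ in its interior. The substitute equals $F$ outside $[a,b]$, so it has the required end jets. □

**Remark 1.** If $x$ is read as time, Theorem 1 concerns a chain of $p$ integrators with bounded input among moving semialgebraic obstacles. Any $C^p$ motion can be replaced by one of bounded complexity at a bounded cost in input size. No clearance from the obstacles is assumed.

## 5. SELECTIONS FOR GENERAL CONTROL REGIONS

Because the bounds in Theorem 1 are uniform, we can apply it on all small circles around a given state at once.

**Theorem 2.** Let $n\le2$, let $U$ satisfy Assumption 1, and let $F$ be a local $C^p$ selection through $(\bar x,\bar u)$. There is a semialgebraic local $C^p$ selection $G$ of controlled complexity with
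$$\partial^\beta G(\bar x)=\partial^\beta F(\bar x),\qquad|\beta|\le p.$$

*Proof.* The case $n=1$ follows by adding a dummy variable, so let $n=2$ and $\bar x=0$. Subtract the Taylor polynomial of $F$ of degree $p$ from both $F$ and $U$. The complexity remains controlled, and now
$$\partial^\beta F(x)=o(|x|^{p-|\beta|}),\qquad|\beta|\le p. \tag{5.1}$$

Use the two charts
$$e_\pm(t)=\pm\frac{(1-t^2,\,2t)}{1+t^2}$$
of the unit circle. They map $[-1,1]$ onto its right and left halves. For a $C^p$ map $g$ on the circle, let $\|g\|$ be the maximum of $|(g\circ e_\pm)^{(j)}(t)|$ over both signs, $j\le p$ and $|t|\le1$. By (5.1), the maps $f_r(e)=r^{-p}F(re)$ satisfy $\|f_r\|\to0$ as $r\to0$.

Apply Theorem 1 to $f_r$ on each half of the circle. The two resulting maps have the same jets as $f_r$ at the common endpoints. Together they form a semialgebraic $C^p$ map $g$ on the circle with
$$r^pg(e)\in U(re) \tag{5.2}$$
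and $\|g\|\le C\|f_r\|$. Here the lower derivatives are bounded by integration from an endpoint. The complexity of $g$ is at most a controlled number $\kappa'$, independent of $r$.

For small $r$, let $\nu(r)$ be the infimum of $\|g\|$ over all semialgebraic $C^p$ solutions of (5.2) of complexity at most $\kappa'$. The function $\nu$ is semialgebraic by (F1), and $\nu(r)\le C\|f_r\|\to0$. By (F2), choose such solutions $g_r$ semialgebraically in $r$, with $\|g_r\|\le\nu(r)+r$.

Apply Proposition 2 to $\Phi_\pm(r,t)=g_r(e_\pm(t))$. Only finitely many values of $r$ are excluded. Hence both maps are jointly $C^p$ for $0<r<r_1$ and $|t|<2$, for some $r_1>0$. Estimate (2.1) with $\rho=r/2$ gives
$$\partial_r^a\partial_t^b\Phi_\pm(r,t)=o(r^{-a}),\qquad a+b\le p,$$
uniformly for $|t|\le1$.

Define $G(0)=0$ and $G(x)=|x|^pg_{|x|}(x/|x|)$ for $0<|x|<r_1$. This is a semialgebraic selection of controlled complexity, and it is $C^p$ away from the origin. On each half-plane, $\partial^\beta G$ is a sum of terms
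$$O(r^{p-|\beta|+a})\,\partial_r^a\partial_t^b\Phi_\pm,\qquad a+b\le|\beta|,\quad r=|x|.$$
Thus $G$ satisfies (5.1). It is therefore $C^p$ near the origin, with zero $p$-jet there. □

**Corollary 1.** Let $n\le2$ and let $U$ satisfy Assumption 1. The triples $(\bar x,\bar u,W)$ for which some local $C^1$ selection through $(\bar x,\bar u)$ has derivative $W$ at $\bar x$ form a semialgebraic set. A single semialgebraic family of selections realizes all of them. If $U$ has rational coefficients, this set can be computed and Assumption 4 of [1] is decidable.

*Proof.* By Theorem 2, it suffices to quantify over selections of a fixed complexity. This bound is computable, since it is obtained from those in (F1)–(F4) by the finite recursion above. Now use (F1), (F2) and Tarski's decision procedure. □

In particular, for $n\le2$ every adjoint equation (3.2) arises from a semialgebraic selection.

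In higher dimensions we treat all but two state variables as parameters.

**Theorem 3.** Let $n\ge3$ and let $U$ satisfy Assumption 1. There is a semialgebraic set $\Sigma\subset\mathbb R^n$, depending only on $U$ and $p$, with $\dim\Sigma\le n-3$ and the following property. For $\bar x\notin\Sigma$ and every $\bar u\in U(\bar x)$, these conditions are equivalent:

(a) $U$ has a local $C^p$ selection through $(\bar x,\bar u)$.

(b) The restriction of $U$ to each two-dimensional plane through $\bar x$ parallel to two coordinate axes has such a selection.

(c) $U$ has a semialgebraic local $C^p$ selection through $(\bar x,\bar u)$.

*Proof.* Only (b)⇒(c) requires proof. Choose two coordinates and write $x=(t,y)$ with $t\in\mathbb R^{n-2}$ and $y\in\mathbb R^2$. Let $Y$ be the set of $w=(t,y,u)$ for which $U(t,\cdot)$ has a local $C^p$ selection through $(y,u)$.

By Theorem 2 and (F1), the set $Y$ is semialgebraic. By (F2), we can choose, semialgebraically in $w\in Y$, a number $h(w)>0$ and such a selection $G_w$ on $y+h(w)(-3,3)^2$. Put
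$$\Phi(w,\eta)=G_w(y+h(w)\eta).$$
Apply Proposition 2 on the cells of $Y$, and repeat on the excluded sets of lower dimension. This partitions $Y$ into finitely many smooth semialgebraic cells $M$ such that $h$ is smooth on $M$ and $\Phi$ is $C^p$ on $M\times(-2,2)^2$.

Let $Z\subset\mathbb R^{n-2}$ be the set of critical values of the projections $w\mapsto t$ on these cells. By Sard's theorem, $\dim Z\le n-3$.

Suppose that $\bar w=(\bar t,\bar y,\bar u)\in M$ and $\bar t\notin Z$. The projection of $M$ then has a smooth semialgebraic local section $w(t)=(t,y(t),u(t))$ through $\bar w$. The map
$$G(t,y)=\Phi\Big(w(t),\frac{y-y(t)}{h(w(t))}\Big)=G_{w(t)}(y)$$
is a semialgebraic local $C^p$ selection of $U$ with $G(\bar t,\bar y)=\bar u$.

Let $\Sigma$ be the intersection of the sets $\{x:t\in Z\}$ over all choices of the two coordinates. We have proved (b)⇒(c) outside $\Sigma$. Every projection of $\Sigma$ to $n-2$ coordinates has dimension at most $n-3$, so $\dim\Sigma\le n-3$. □

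For three state variables, only finitely many states are excepted.

## 6. ANALYTIC SELECTIONS FOR EXPLICIT CONTROL REGIONS

For the regions (3.1), exceptional states disappear if a finite loss of derivatives is allowed. The proof applies the ultraproduct method of Becker, Denef, Lipshitz and van den Dries [16] to inequalities. It uses three known results, valid over every real closed field $K$.

**(R1)** If $f\in K[[x]]$ is negative at some point of the real spectrum, then $f(\gamma)<0$ for some formal arc $\gamma\in(\tau K[[\tau]])^n$, where $\tau$ is a positive infinitesimal. This is the curve selection lemma [17, Chapter VII].

**(R2)** If $f$ is nonnegative on the real spectrum of a ring, then $\sigma f=f^{2e}+\sigma'$ for some integer $e\ge0$ and sums of squares $\sigma,\sigma'$. This is the Positivstellensatz [12, Section 4.4].

**(R3)** A formal power series solution of a polynomial system over $K[x]$ agrees, to any prescribed finite order, with a solution in the henselization of $K[x]$ at the origin. This is Artin's approximation theorem [18].

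We write each equation in (3.1) as two inequalities, so that $U(x)=\{u:q(x,u)\le0\}$.

**Definition 4.** A polynomial map $P$ is *feasible to order $r$ at $\bar x$* if, for some $C$ and all $j$,
$$q^j(x,P(x))\le C|x-\bar x|^r\quad\text{near }\bar x.$$
A germ at $\bar x$ has *format at most $d$* if it consists of the first $m$ components of an implicit solution $v(x)$ of a polynomial system $\Psi(x,v)=0$ of the following kind. The system has at most $d$ equations of degree at most $d$, equally many unknowns, and an invertible matrix $\partial_v\Psi$ at $(\bar x,v(\bar x))$.

A real germ of finite format is analytic and semialgebraic. The Taylor polynomial of degree $r$ of a local $C^r$ selection is feasible to order $r$.

**Theorem 4.** Let $U$ be given by (3.1), and let $\ell\ge0$. There is an integer $r>\ell$, depending only on $\ell,n,m$ and the number and degrees of the constraints, with the following property. Every polynomial map feasible to order $r$ at a state $\bar x$ has the same $\ell$-jet at $\bar x$ as a local selection of format at most $r$.

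In particular, every local $C^r$ selection can be replaced by an analytic semialgebraic one with the same $\ell$-jet.

*Proof.* Suppose that for each $r>\ell$ there is a counterexample $(q_r,P_r)$, translated so that $\bar x=0$. Let $K$ be a nonprincipal ultrapower of $\mathbb R$. Taking classes of coefficients gives polynomials $q$ over $K$ and a vector $\hat P\in K[[x]]^m$.

Fix $j$, and put $f=-q^j(x,\hat P)$ and $f_r=-q_r^j(x,P_r)$. Denote truncation at degree $2k$ by $[\,\cdot\,]_{2k}$. For $r>2k$, feasibility gives
$$[f_r]_{2k}(x)+|x|^{2k}\ge0$$
near the origin. By Łoś's theorem, the same inequality for $f$ holds on a ball in $K^n$. By Tarski's transfer principle, it holds on that ball over every real closed extension of $K$.

For each formal arc $\gamma$ through the origin, $f(\gamma)$ is therefore congruent modulo $\tau^{2k}$ to a nonnegative series. Since $k$ is arbitrary, $f(\gamma)\ge0$. By (R1) and (R2), there are identities
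$$-\sigma_j\,q^j(x,\hat P)=q^j(x,\hat P)^{2e_j}+\sigma_j' \tag{6.1}$$
in $K[[x]]$, where $\sigma_j$ and $\sigma_j'$ are finite sums of squares.

Regard (6.1) as a polynomial system whose unknowns are $\hat P$ and the series being squared. By (R3), it has a solution in the henselization with the same $\ell$-jet. Let $u$ be the part of this solution that replaces $\hat P$.

Finitely many elements of the henselization lie in the local ring of one standard étale neighbourhood $h(x,w)=0$, where $h(0,0)=0$ and $\partial_wh(0,0)\ne0$. Write $u_i=a_i(x,w)/b(x,w)$ with $b(0,0)\ne0$. The equations $h=0$ and $bu_i-a_i=0$ show that $u$ has some finite format $d$.

The identities (6.1) for the new solution hold at all $K$-points of this neighbourhood near its base point. They force $q^j(x,u)\le0$ there, since otherwise the left side is nonpositive and the right side is positive.

The existence of an implicit system of format at most $d$, with the prescribed $\ell$-jet and with $q\le0$ on its solutions near the base point, is a first-order statement. By Łoś's theorem it holds for $(q_r,P_r)$ for infinitely many $r$. Any such $r\ge d$ gives a contradiction. □

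**Corollary 2.** For a region (3.1), in any dimension, the points through which a local $C^\infty$ selection passes form a semialgebraic set. If the coefficients are rational, this set can be computed. The $C^\infty$ version of Assumption 4 of [1] is then decidable.

*Proof.* Let $S_r$ be the set of pairs $(\bar x,P(\bar x))$ with $P$ of degree at most $r$ and feasible to order $r$ at $\bar x$. Let $S_r'$ be the set of points lying on a local selection of format at most $r$. Both sets are semialgebraic, and the set in question lies between $S_r'$ and $S_r$. By Theorem 4 with $\ell=0$, we have $S_r=S_r'$ for some $r$. For rational data, test this equality for $r=1,2,\dots$ until it holds. □

## 7. EXAMPLES

**Sums of squares.** Let $g$ be a semialgebraic function of two variables, and let $U(x)=\{u\in\mathbb R^m:|u|^2=g(x)\}$. The values are spheres, and the rank condition fails at the zeros of $g$. By Theorem 2, if $g$ is locally a sum of $m$ squares of $C^p$ functions, then it is locally a sum of $m$ squares of semialgebraic $C^p$ functions.

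For $g(x)=|x|^{2p+1}$, the region is given by the polynomial equation $|u|^4=|x|^{4p+2}$. It has the $C^p$ selection $|x|^{p+1/2}(1,0,\dots,0)$. It has no $C^{p+1}$ selection at the origin, since such a selection would have zero $p$-jet and hence be $O(|x|^{p+1})$. So $r$ in Theorem 4 must depend on the degrees, and Theorem 2 does not follow from Theorem 4.

**An exceptional state.** For $n=m=3$, let
$$U(x)=\{u:\ \langle u,x\rangle=0,\ |u|^2=|x|^4\}.$$
On a plane through the origin with unit normal $e$, the map $|x|^2e$ is a polynomial selection. By the hairy ball theorem, there is no continuous selection on a neighbourhood of the origin. The set $\Sigma$ is thus necessary for (b)⇒(a) in Theorem 3. The example says nothing about (a)⇒(c).

**The limit of the method.** Let $U(x)$ be the circle of radius $\nu^{-p}$ about the origin of $\mathbb R^2$, where $\nu$ is a large integer. The selection $F(x)=\nu^{-p}(\cos\nu x,\sin\nu x)$ on $[0,2\pi]$ has $|F^{(p)}|=1$. A loop of controlled complexity has controlled winding number, so Theorem 1 cannot preserve homotopy classes. To prove its analogue on a surface by switching across curves, one would need homotopies between the selections on those curves. This is why our argument stops at two variables.

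## 8. CONCLUSIONS

For semialgebraic control regions with at most two state variables, a locally smooth selection can always be taken semialgebraic, with the same smoothness, the same jet and bounded complexity. Neither convexity nor a rank condition is needed. The implicit selection hypothesis of the discrete maximum principle then becomes a finite algebraic condition, and the matrices admissible in its adjoint equation form a semialgebraic set.

In higher dimensions, a semialgebraic selection of the same smoothness and value exists outside a set of states of codimension at least three. For the regions (3.1), it exists at every state after a finite loss of derivatives. Whether this loss can be avoided at the exceptional states is not settled here.
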